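# Stable Algorithms Are Optimal for Non-Convex Learning from Poisoned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who sees a training set can damage a learner by moving every example a small distance $\epsilon$. For non-convex losses, general guarantees against such attacks need more examples than parameters. We determine what is achievable without this requirement. For Lipschitz, weakly convex losses, the optimal dimension-free stationarity gap on the clean population is $\Theta(1/\sqrt{\log(1/\epsilon)})$ once the sample size exceeds $\log^2(1/\epsilon)$. Against an attacker who does not see the sample, $\mathcal O(\sqrt\epsilon)$ is achievable. The upper bound is attained by the Moreau envelope method of Xiao et al. (2024), stopped after logarithmically many steps. Our main result is the matching lower bound. It holds for every algorithm and every sample size, with smooth losses on a Euclidean ball. Below the threshold, the sample complexity becomes linear in the dimension.

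## 1. Introduction

Imperceptible changes to a training set can ruin the test performance of a neural network (Huang et al., 2021; Fowl et al., 2021). These attacks have three features. They alter every example, they are computed from the whole training set, and they target non-convex models with more parameters than examples.

General guarantees do not cover this combination. Tao et al. (2021) justify adversarial training as a defense at the population level. Robust methods for non-convex problems need a sample size that grows with the dimension (Diakonikolas et al., 2019). On clean data, however, $n$ examples yield an $\mathcal O(n^{-1/4})$-stationary point of a weakly convex population risk in any dimension (Davis & Drusvyatskiy, 2019). We ask how much of this guarantee survives when each example is moved by $\epsilon$.

Our starting point is the Moreau envelope-$\mathcal A$ method (ME-$\mathcal A$) of Xiao et al. (2024), which was designed for uniform stability on clean data. It replaces the empirical risk $R_S$ by the min-min problem
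$$\min_u\min_w\ R_S(w)+\tfrac p2\|w-u\|^2 .$$
The inner problem is strongly convex, so its solution moves little when the data move, even if the loss is non-smooth. The outer problem is smooth, so each step magnifies this displacement by at most a constant factor. This suggests stopping after $\log(1/\epsilon)$ steps. We prove that no algorithm has a better dimension-free guarantee.

**Table 1.** Stationarity gap on the clean population, with all problem constants equal to one.

| | Attacker | Algorithm | Gap |
|---|---|---|---|
| Davis & Drusvyatskiy (2019) | None | SGD | $\mathcal O(n^{-1/4})$ |
| Prop. 6.1(1) | Oblivious | ME-$\mathcal A$ | $\mathcal O(\sqrt\epsilon+n^{-1/4})$ |
| Uniform convergence, Prop. 6.1(2) | Adaptive | ERM | $\mathcal O(\sqrt\epsilon+(d/n)^{1/4})$ |
| **Thm. 4.3** | Adaptive | ME-$\mathcal A$ | $\mathcal O(1/\sqrt{\log(1/\epsilon)}+n^{-1/4})$ |
| **Thm. 5.4** ($d\ge C_\epsilon n$) | Adaptive | **Any** | $\Omega(1/\sqrt{\log(1/\epsilon)})$ |

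We make three contributions.

1. **An Algorithm for Poisoned Data.** Early-stopped ME-$\mathcal A$ has a dimension-free guarantee for all Lipschitz, weakly convex losses. These include the non-smooth losses of adversarial training.

2. **The Limit of All Defenses.** The dependence on $\epsilon$ is optimal. In high dimension, perturbations of size $e^{-\Theta(1/\gamma^2)}$ prevent every algorithm from finding a $\gamma$-stationary point.

3. **Beyond Poisoning.** Every dimension-free method that finds $\gamma$-stationary points on clean data must amplify some input perturbation by $e^{\Omega(1/\gamma^2)}$. The exponential factor in our stability bound is therefore necessary.

## 2. Related Work

**Uniform Stability.** Stability was developed by Bousquet & Elisseeff (2002) and applied to SGD by Hardt et al. (2016). Our upper bound follows the inner–outer analysis of Xiao et al. (2024). It also uses minibatch proximal steps (Wang & Srebro, 2019) and the stability argument for envelope gradients of Davis & Drusvyatskiy (2022).

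**Learning from Corrupted Data.** The closest non-convex result is Sever (Diakonikolas et al., 2019). It finds approximate critical points in the presence of outliers, with a sample size at least linear in $d$. Gao et al. (2025) obtain near-optimal rates for convex risks with bounded gradient covariance, and these include a $\sqrt{d/n}$ term. Zhu et al. (2022) study Wasserstein perturbations in estimation. Wang et al. (2021) and Boudou et al. (2025) analyze particular algorithms under poisoning. We know of no earlier lower bound in our setting that excludes a rate polynomial in $\epsilon$.

**Adaptive and Oblivious Attackers.** Answering a question of Blanc et al. (2022), Blanc & Valiant (2025) show that the two attackers are equivalent after a polynomial increase in sample size. This increase depends on the logarithm of the domain size. Separations are known for mean testing (Canonne et al., 2023) and distribution learning (Lechner et al., 2025). We give an exponential separation in the tolerable perturbation for smooth optimization.

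**Lower Bound Techniques.** We borrow four devices:

- random masks over nearly orthogonal vectors (Shalev-Shwartz et al., 2009; Feldman, 2016);
- chains whose gradient terms cannot cancel (Carmon et al., 2020);
- error correction by majority gates (von Neumann, 1956);
- the convex-envelope formula for smooth extension (Azagra et al., 2018).

## 3. Preliminaries of Learning under Poisoning

Let $W\subseteq\mathbb R^d$ be closed and convex, let $u^0\in W$, and let $\mathcal Z$ be a subset of a normed space. Write $R_{\mathcal D}(w)=\mathbb E_{z\sim\mathcal D}h(w;z)$, and let $R_S$ be the average loss on a sample $S$.

**Loss Class.** Each $h(\cdot;z)$ is $L$-Lipschitz and $l$-weakly convex on $W$. The latter means that $h(\cdot;z)+\frac l2\|\cdot\|^2$ is convex, which holds for every $l$-smooth loss. Each $h(w;\cdot)$ is $1$-Lipschitz, which fixes the scale of $\mathcal Z$. We assume $R_{\mathcal D}(u^0)-\inf_WR_{\mathcal D}\le\Delta$. Throughout, $L^2\ge l\Delta$ and $0<\epsilon\le\Delta/4$.

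**Attacker.** The attacker sees $S=(z_1,\dots,z_n)\sim\mathcal D^n$ and produces $\tilde S\in\mathcal Z^n$ with
$$\frac1n\sum_{i=1}^n\|\tilde z_i-z_i\|\le\epsilon .$$
Our lower bound uses only attacks with $\max_i\|\tilde z_i-z_i\|\le\epsilon$. The learner knows $h$, $W$ and all parameters. It receives $\tilde S$ and outputs $\hat u\in W$. It may use private randomness and unlimited computation.

**Stationarity Gap.** For a continuous $l$-weakly convex function $F$ on $W$, take $p=2l$ and define
$$M_F(u)=\min_{w\in W}\big\{F(w)+l\|w-u\|^2\big\}.$$
Let $w_F(u)$ be the unique minimizer. Then $M_F$ is differentiable, with $\nabla M_F(u)=2l(u-w_F(u))$ (Davis & Drusvyatskiy, 2019). We write $w(u;S)$ and $w(u;\mathcal D)$ when $F=R_S$ and $F=R_{\mathcal D}$. The learner is evaluated by the standard measure
$$G(u)=\|\nabla M_{R_{\mathcal D}}(u)\|.$$
For smooth losses, strong convexity of the inner problem gives $G(u)\le2\|\nabla R_{\mathcal D}(u)\|$ on $W$. Our lower bound thus also applies to the ordinary gradient norm.

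## 4. Moreau Envelope-$\mathcal A$ on Poisoned Data

All proofs are given in Appendix A.

### 4.1 Stability of the Inner Problem

The following facts are standard consequences of strong convexity.

**Lemma 4.1 (Inner Minimization).** *Let $F,F'$ be continuous and $l$-weakly convex on $W$.*

1. *The map $u\mapsto u-w_F(u)$ is $1$-Lipschitz. Hence $w_F$ is $2$-Lipschitz and $M_F$ is $2l$-smooth.*
2. *If $F-F'$ is within $\eta$ of a constant on $W$, then $\|w_F(u)-w_{F'}(u)\|\le\sqrt{2\eta/l}$.*
3. *For fixed $u$ and $B\sim\mathcal D^b$, we have $\mathbb E\|w(u;B)-w(u;\mathcal D)\|^2\le4L^2/(l^2b)$.*

Item 2 is the reason to use the envelope. Moving an example slightly can change a subgradient of a non-smooth loss by order $L$, but it barely moves the inner solution.

### 4.2 Stability of the Outer Problem

We use ME-$\mathcal A$ with outer stepsize $1/p$ and a fresh batch at each step.

**Algorithm 1 (Early-Stopped ME-$\mathcal A$).**

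1. Split $\tilde S$ by index into disjoint batches $\tilde B_0,\dots,\tilde B_{T-1}$ of size $\lfloor n/T\rfloor$.
2. For $t=0,\dots,T-1$, use a solver $\mathcal A$ to find $u^{t+1}\in W$ with $\|u^{t+1}-w(u^t;\tilde B_t)\|\le\sqrt{\epsilon/l}$.
3. Output $\hat u$ chosen uniformly from $u^0,\dots,u^{T-1}$.

The solver can be the projected subgradient method. Let $B_t$ be the clean version of $\tilde B_t$. Define the clean trajectory by $\bar u^0=u^0$ and $\bar u^{t+1}=w(\bar u^t;B_t)$.

**Lemma 4.2 (Outer Iteration).** *For every sample and every attack, $\|u^t-\bar u^t\|\le3\cdot2^t\sqrt{T\epsilon/l}$.*

**Theorem 4.3 (Upper Bound).** *For $1\le T\le n$, Algorithm 1 satisfies*
$$\mathbb E\,G(\hat u)\le\underbrace{2\sqrt{l\Delta/T}}_{\text{optimization}}+\underbrace{6\cdot2^T\sqrt{l\epsilon/T}}_{\text{poisoning}}+\underbrace{6L\sqrt{T/n}}_{\text{sampling}}.$$
*With $T=\min\{\lfloor\log_4(\Delta/\epsilon)\rfloor,\lceil\sqrt{nl\Delta}/L\rceil\}$, this gives*
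$$\mathbb E\,G(\hat u)\le\mathcal O\left(\sqrt{\frac{l\Delta}{\log(\Delta/\epsilon)}}+\Big(\frac{l\Delta L^2}{n}\Big)^{1/4}+\frac L{\sqrt n}\right).$$

**Remark.** For convex losses, $w_F$ is $1$-Lipschitz. The factor $2^t$ in Lemma 4.2 then becomes $t$, and the rate is polynomial in $\epsilon$.

## 5. A Matching Lower Bound

The hard population is indexed by a secret string $\xi$ of $k$ symbols. Each example reveals $\xi$ through a linear term in which every symbol has small weight. The attacker can therefore falsify a small fraction of the symbols cheaply.

The rest of the loss is a circuit of depth $m$. It forces every approximate stationary point to put constant mass on directions that each depend on $2^m$ symbols. With high probability, the learner has at least one of those symbols wrong. The difficulty is to build this circuit into a smooth loss without revealing which symbols are true.

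Fix an integer $m\ge8$ and let $k=4\cdot9^m$. We work with numerical constants and rescale at the end.

### 5.1 A Circuit with Only Deep Stationary Points

**Blocks and Coordinates.** The blocks at level $0$ are $\mathcal B_0=[k]$. For $1\le t\le m$, the blocks at level $t$ are the triples $\mathcal B_t=\mathcal B_{t-1}^3$. A level-$t$ block is thus a sequence of $3^t$ elements of $[k]$.

Each block $X$ has its own set $\mathcal I_X$ of coordinates, and each coordinate $i$ has a *support* $\sigma(i)\subseteq[k]$.

- A block $j\in\mathcal B_0$ has one coordinate, with support $\{j\}$.
- A block $X=(X_1,X_2,X_3)$ has one coordinate for each $1\le a<b\le3$ and each pair $(i',i'')\in\mathcal I_{X_a}\times\mathcal I_{X_b}$. Its support is $\sigma(i')\cup\sigma(i'')$.

Let $\mathcal I$ be the set of all coordinates, and let $\mathcal I^*=\{i:|\sigma(i)|=2^m\}$. For $x\in\mathbb R^{\mathcal I}$ and $X\in\mathcal B_t$, put $x[X]=\sqrt{|\mathcal B_t|}\,(x_i)_{i\in\mathcal I_X}$. With $\mathbb E_X$ denoting a uniform average,
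$$\|x\|^2=\sum_{t=0}^m\mathbb E_{X\in\mathcal B_t}\|x[X]\|^2 .$$

**The Function.** Let $V$ be the set of entrywise nonnegative $v$ with $\|v[X]\|\le1$ for every block $X$. Define
$$\Gamma_X(v)=\big(v[X_a]\otimes v[X_b]\big)_{a<b},\qquad P(v)=\sum_{t=1}^m\mathbb E_{X\in\mathcal B_t}\langle v[X],\Gamma_X(v)\rangle ,$$
and take the Moreau envelope
$$\Phi(x)=\min_{v\in V}\big\{-P(v)+18\|v-x\|^2\big\}.$$
Let $\mu$ be the unit vector that equals $k^{-1/2}$ on level $0$ and vanishes elsewhere. For $J\subseteq[k]$, let
$$E_J=\{x:\ x_i=0\text{ whenever }\sigma(i)\cap J\ne\emptyset\}.$$

**Lemma 5.1 (Circuit).**

1. *$\Phi$ is $36$-smooth, $\Phi\ge-\sqrt3\,m$, and $\Phi(0)=0$.*
2. *If $x\in E_J$, then $\nabla\Phi(x)\in E_J$. In particular, $\nabla\Phi(0)=0$.*
3. *If $\|\nabla\Phi(x)-\mu\|\le1/4$, then $\|x_{\mathcal I^*}\|\ge4/5$.*

Item 2 says that the gradient of $\Phi$ never introduces a new symbol. This is what allows the circuit to be hidden.

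### 5.2 Hiding the Circuit in a Smooth Loss

Set $\rho=3\sqrt m$, $\zeta=10^{-6}$, and
$$\tau^2=\frac{\zeta}{72|\mathcal I|},\qquad\delta=\frac{\tau^2}{2\rho^2},\qquad q=\frac{\zeta\delta}{91\rho^2},\qquad N=1+\lceil q^{-n}\log(10k)\rceil .$$

**Codewords.** Let $d_0=\lceil4\delta^{-2}k\log N\rceil$. By Hoeffding's inequality for random sign vectors and a union bound, $\mathbb R^{d_0}$ contains $N^k$ unit vectors with pairwise inner products in $[-\delta,\delta]$.

Take any $d\ge|\mathcal I|d_0$, and assign mutually orthogonal $d_0$-dimensional subspaces of $\mathbb R^d$ to the coordinates $i\in\mathcal I$. In subspace $i$, choose such vectors $c_{i,a}$, one for each $a\in[N]^{\sigma(i)}$. For $\xi\in[N]^k$, define
$$(U_\xi w)_i=\langle c_{i,\xi|_{\sigma(i)}},w\rangle .$$
The matrix $U_\xi$ has orthonormal rows.

**Masks.** A *mask* is a tuple $A=(A_1,\dots,A_k)$ of nonempty subsets of $[N]$. It *allows* a full or partial string $a$ if $a_j\in A_j$ at every position of $a$. A pair $(w,\xi)$ is *quiet for $A$* if $A$ allows $\xi$ and
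$$|\langle c_{i,a},w\rangle|\le\tau\quad\text{for every }i\text{ and every allowed }a\ne\xi|_{\sigma(i)} .$$

**Lemma 5.2 (Gluing).** *For every mask $A$ there is a $144$-smooth function $g_A:\mathbb R^d\to\mathbb R$ such that*
$$|g_A(w)-\Phi(U_\xi w)|\le\zeta\quad\text{for every quiet pair }(w,\xi).$$
*Moreover, $|g_A(w)|\le72\|w\|^2+\zeta$ for all $w$, and $\|\nabla g_A(0)\|\le145$.*

The function $g_A$ depends only on the mask, so it serves all allowed strings at once.

**The Instance.** Let $W$ be the ball of radius $\rho$ about $u^0=0$. An example is a pair $z=(y,A)$, where $y$ is a unit vector and $A$ is a mask. The loss is
$$h(w;z)=g_A(w)-\langle y,w\rangle .$$
We identify $z$ with the Euclidean vector $(\rho y,\Lambda\mathbf 1_A)$, where $\mathbf 1_A\in\{0,1\}^{kN}$ is the indicator of the mask and $\Lambda=2\sup_{W\times\mathcal Z}|h|$. This makes $h(w;\cdot)$ $1$-Lipschitz.

Under $\mathcal D_\xi$, the vector $y$ equals $U_\xi^\top\mu$. Each $A_j$ contains $\xi_j$, and contains every other symbol independently with probability $q$.

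**Lemma 5.3 (Population Risk).** *This instance satisfies the loss-class conditions with $l=144$, $L=600\sqrt m$ and $\Delta=5m$. If $G(u)\le1/20$ under $\mathcal D_\xi$, then $\|(U_\xi u)_{\mathcal I^*}\|^2\ge1/2$.*

### 5.3 The Attack

Let $Q_j$ be the set of symbols that belong to $A_j$ in all $n$ examples, and let $\theta=2^{-m/2}$. Independently for each $j$, the attacker draws $\tilde\xi_j$ uniformly from $Q_j$ with probability $\theta$, and otherwise sets $\tilde\xi_j=\xi_j$.

Let $\tilde y=U_{\tilde\xi}^\top\mu$. If $\|\tilde y-y\|^2\le40\theta$, the attacker replaces $y$ by $\tilde y$ in every example. Otherwise it aborts and leaves the sample unchanged.

The false symbols pass every mask in the sample, so the learner cannot identify them. Fresh examples almost always reject them.

**Theorem 5.4 (Lower Bound).** *There are a universal constant $c>0$ and a number $C_\epsilon\le\exp((\Delta/\epsilon)^{\mathcal O(1)})$ with the following property. For every $n\ge1$ and $d\ge C_\epsilon n$, there is an $L$-Lipschitz, $l$-smooth loss in our class, on a ball in $\mathbb R^d$ of radius at most $\sqrt{\Delta/l}$, on which every learner fails. That is, for some distribution with initial gap at most $\Delta$ and some attack that moves each example by at most $\epsilon$,*
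$$\Pr\left[G(\hat u)\ge c\sqrt{\frac{l\Delta}{\log(\Delta/\epsilon)}}\right]\ge0.7 .$$

Theorems 4.3 and 5.4 together determine the dimension-free minimax gap. For all $n\ge\frac{L^2}{l\Delta}\log^2(\Delta/\epsilon)$, it equals
$$\Theta\left(\sqrt{\frac{l\Delta}{\log(\Delta/\epsilon)}}\right)$$
for both smooth and weakly convex losses.

## 6. Comparison with Other Attackers and Algorithms

In this section $L=l=\Delta=1$, and $W$ lies in the unit ball. The slow rate requires both an adaptive attacker and a large dimension.

**Proposition 6.1.**

1. *Suppose $\tilde z_i=\psi(z_i)$ for a fixed map with $\|\psi(z)-z\|\le\epsilon$. Then Algorithm 1 with $T=\lceil\sqrt n\rceil$ has $\mathbb E\,G(\hat u)\le\mathcal O(\sqrt\epsilon+n^{-1/4})$.*
2. *Against any attacker, a minimizer $\hat u$ of $R_{\tilde S}$ has $\mathbb E\,G(\hat u)\le\mathcal O(\sqrt\epsilon+(d/n)^{1/4})$.*

**Sample Complexity.** Consider the number of examples needed to guarantee $\mathbb E\,G(\hat u)\le\gamma$. For suitable universal constants $C,c'$, our results give two regimes.

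- If $C/\sqrt{\log(1/\epsilon)}\le\gamma\le1$, then $\mathcal O(\gamma^{-4})$ examples suffice in every dimension.
- If $C\sqrt\epsilon\le\gamma\le c'/\sqrt{\log(1/\epsilon)}$, then $\Theta(d)$ examples are necessary and sufficient, with constants depending on $\epsilon$ and $\gamma$.

**Other Defenses.** Theorem 5.4 places no restriction on the learner. It covers adversarial training, filtering, subsampling, noise injection and weight averaging.

**Stable Algorithms.** Say that a learner has *sensitivity* $\kappa$ if, for every $\epsilon$, moving each example by at most $\epsilon$ moves its output by at most $\kappa\sqrt\epsilon$ in expectation over its own randomness.

**Corollary 6.2.** *Let $\gamma$ be below a universal constant. Suppose that, for some $n$, a learner has $\mathbb E\,G(\hat u)\le\gamma$ on clean data and has sensitivity $\kappa$, for all instances in all dimensions. Then $\kappa\ge e^{\Omega(1/\gamma^2)}$. Algorithm 1 with an exact inner solver attains $\kappa=e^{\mathcal O(1/\gamma^2)}$.*

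## 7. Conclusion

We determined the dimension-free effect of small training-set perturbations on non-convex learning. The stability of the Moreau envelope, combined with early stopping, gives the optimal guarantee.

Three limitations remain. The hard dimension is linear in $n$, but the factor $C_\epsilon$ is exponential in a power of $\Delta/\epsilon$, and we do not know whether a polynomial factor suffices. Our bounds are matched in the regime $L^2\ge l\Delta$. Finally, our attack moves all examples, so the lower bound does not cover attackers who may only replace a small fraction of them.

## References

- Azagra, D., Le Gruyer, E., and Mudarra, C. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 2018.
- Blanc, G., Lange, J., Malik, A., and Tan, L.-Y. On the power of adaptivity in statistical adversaries. *COLT*, 2022.
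- Blanc, G. and Valiant, G. Adaptive and oblivious statistical adversaries are equivalent. *STOC*, 2025.
- Boudou, T., Le Bars, B., Gupta, N., and Bellet, A. Tight stability bounds for robust distributed learning. arXiv:2506.18020, 2025.
- Bousquet, O. and Elisseeff, A. Stability and generalization. *JMLR*, 2002.
- Canonne, C., Hopkins, S., Li, J., Liu, A., and Narayanan, S. The full landscape of robust mean testing. *FOCS*, 2023.
- Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Davis, D. and Drusvyatskiy, D. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.
- Davis, D. and Drusvyatskiy, D. Graphical convergence of subgradients in nonconvex optimization and learning. *Math. Oper. Res.*, 2022.
- Diakonikolas, I., Kamath, G., Kane, D., Li, J., Steinhardt, J., and Stewart, A. Sever: A robust meta-algorithm for stochastic optimization. *ICML*, 2019.
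- Feldman, V. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.
- Fowl, L., Goldblum, M., Chiang, P., Geiping, J., Czaja, W., and Goldstein, T. Adversarial examples make strong poisons. *NeurIPS*, 2021.
- Gao, C., Lowy, A., Zhou, X., and Wright, S. Optimal rates for robust stochastic convex optimization. *FORC*, 2025.
- Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better. *ICML*, 2016.
- Huang, H., Ma, X., Erfani, S., Bailey, J., and Wang, Y. Unlearnable examples. *ICLR*, 2021.
- Lechner, T., Bie, A., and Kamath, G. On the learnability of distribution classes with adaptive adversaries. *ICML*, 2025.
- Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. Stochastic convex optimization. *COLT*, 2009.
- Tao, L., Feng, L., Yi, J., Huang, S.-J., and Chen, S. Better safe than sorry: Preventing delusive adversaries with adversarial training. *NeurIPS*, 2021.
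- von Neumann, J. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.
- Wang, W. and Srebro, N. Stochastic nonconvex optimization with large minibatches. *ALT*, 2019.
- Wang, Y., Mianjy, P., and Arora, R. Robust learning for data poisoning attacks. *ICML*, 2021.
- Xiao, J., Zhang, J., Luo, Z.-Q., and Ozdaglar, A. Uniformly stable algorithms for adversarial training and beyond. *ICML*, 2024.
- Zhu, B., Jiao, J., and Steinhardt, J. Generalized resilience and robust statistics. *Ann. Statist.*, 2022.

## A. Proof of Theorems

### A.1 Proof of Lemmas 4.1 and 4.2

Let $K,K'$ be $l$-strongly convex on $W$, with minimizers $w,w'$. Adding their quadratic growth inequalities gives
$$l\|w-w'\|^2\le(K-K')(w')-(K-K')(w).\tag{A.1}$$

**Item 1.** Use the same $F$ with centers $u$ and $u'$. Then (A.1) reads $\|w-w'\|^2\le2\langle w-w',u-u'\rangle$. This is equivalent to $\|(u-w)-(u'-w')\|\le\|u-u'\|$.

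**Item 2.** With the same center, the right side of (A.1) is at most $2\eta$.

**Item 3.** Replacing one example changes $R_B$ by a $2L/b$-Lipschitz function. By (A.1), this moves $w_B=w(u;B)$ by at most $2L/(lb)$. Exchanging an example with an independent copy therefore gives
$$\mathbb E[R_{\mathcal D}(w_B)-R_B(w_B)]\le2L^2/(lb).$$
Let $K=R_{\mathcal D}+l\|\cdot-u\|^2$. Since $w_B$ minimizes the empirical version of $K$, we get $\mathbb EK(w_B)-\min_WK\le2L^2/(lb)$. Quadratic growth of $K$ proves the claim.

**Lemma 4.2.** Since $\lfloor n/T\rfloor\ge n/(2T)$, we have $\sup_W|R_{\tilde B_t}-R_{B_t}|\le2T\epsilon$. The solver guarantee and items 1 and 2 give
$$\|u^{t+1}-\bar u^{t+1}\|\le\sqrt{\epsilon/l}+2\sqrt{T\epsilon/l}+2\|u^t-\bar u^t\| .$$
Unwinding this recursion proves the lemma. ∎

### A.2 Proof of Theorem 4.3

Write $M=M_{R_{\mathcal D}}$. For any $u,u^+$, evaluate the minimum defining $M(u^+)$ at $w(u;\mathcal D)$. This gives
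$$M(u^+)\le M(u)-\frac{G(u)^2}{4l}+l\|u^+-w(u;\mathcal D)\|^2.\tag{A.2}$$
Also, $M(u^0)-\inf M\le\Delta$.

The clean iterate $\bar u^t$ is independent of $B_t$. Summing (A.2) along the clean trajectory and applying Lemma 4.1(3) yields
$$\frac1T\sum_{t<T}\mathbb E\,G(\bar u^t)^2\le\frac{4l\Delta}T+\frac{32L^2T}n .$$
Since $G$ is $2l$-Lipschitz, Lemma 4.2 gives
$$\frac1T\sum_{t<T}|G(u^t)-G(\bar u^t)|\le6\cdot2^T\sqrt{l\epsilon/T}.$$
Jensen's inequality now proves the first bound.

The stated choice of $T$ satisfies $1\le T\le n$ and $2^T\sqrt\epsilon\le\sqrt\Delta$. The bound is then at most $8\sqrt{l\Delta/T}+6L\sqrt{T/n}$, which gives the second claim. ∎

### A.3 Proof of Lemma 5.1

**Step 1: Smoothness.** Fix $v\in V$ and a direction $e$, and let $s_t$ be the norm of the level-$t$ part of $e$. Each level of $P$ consists of three trilinear terms, and every $v[X]$ has norm at most one. By Cauchy–Schwarz,
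$$|e^\top\nabla^2P(v)e|\le\sum_{t=1}^m3\cdot2\,(2s_ts_{t-1}+s_{t-1}^2)\le18\|e\|^2 .$$
Thus $-P$ is $18$-weakly convex on the convex set $V$. By Lemma 4.1(1), $\Phi$ is $36$-smooth. Writing $v(x)$ for the minimizer,
$$\nabla\Phi(x)=36(x-v(x)),\qquad\|v(x)\|\le\sqrt{m+1}.\tag{A.3}$$
Since $\|\Gamma_X(v)\|\le\sqrt3$ on $V$, we also have $\Phi\ge-\sqrt3\,m$.

**Step 2: Invariance.** Every monomial of $P$ has the form $v_iv_{i'}v_{i''}$ with $\sigma(i)=\sigma(i')\cup\sigma(i'')$. If one of these three supports meets $J$, then at least two do. Hence $v\in E_J$ implies $\nabla P(v)\in E_J$.

Let $x\in E_J$, and let $v$ minimize $-P+18\|\cdot-x\|^2$ over $V\cap E_J$. The gradient $g$ of this objective at $v$ lies in $E_J$. Let $\Pi$ be the orthogonal projection onto $E_J$. For every $v'\in V$ we have $\Pi v'\in V\cap E_J$, so
$$\langle g,v'-v\rangle=\langle g,\Pi v'-v\rangle\ge0 .$$
By convexity, $v=v(x)$. Item 2 follows from (A.3). Taking $J=[k]$ gives $v(0)=0$, and hence $\Phi(0)=0$.

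**Step 3: Stationary points.** Let $r=\nabla\Phi(x)-\mu$ satisfy $\|r\|\le1/4$, and let $v=v(x)$. Call a block $X$ *full* if $\|v[X]\|=1$.

If $X$ is not full, any coordinate $i\in\mathcal I_X$ can be increased within $V$. Optimality of $v$ and (A.3) then give
$$-r_i\ge\mu_i+\partial_iP(v).$$
All coefficients of $P$ and all entries of $v$ are nonnegative. So $\nabla P(v)\ge0$, and $(\nabla P(v))[X]\ge\Gamma_X(v)$ entrywise at levels $t\ge1$. Consequently, a non-full block $X$ has $\|r[X]\|\ge1$ in either of two cases: $X$ is at level $0$, or at least two of $X_1,X_2,X_3$ are full.

Let $\beta_t$ be the fraction of non-full blocks at level $t$. The three components of a uniform block are independent and uniform. Therefore
$$\beta_0\le\tfrac1{16},\qquad\beta_t\le3\beta_{t-1}^2+\tfrac1{16}.$$
By induction, $\beta_t\le1/8$ for all $t$.

At most a fraction $9^m/(2k)=1/8$ of the level-$m$ blocks contain a repeated element of $[k]$. All coordinates of the remaining level-$m$ blocks lie in $\mathcal I^*$. Hence $\|v_{\mathcal I^*}\|^2\ge3/4$. Finally,
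$$\|x_{\mathcal I^*}\|\ge\sqrt{3/4}-\|\mu+r\|/36\ge4/5 .\qquad∎$$

### A.4 Proof of Lemma 5.2

For a quiet pair $\omega=(w,\xi)$, let $\varphi_\omega$ be the affine tangent of $\Phi\circ U_\xi$ at $w$. Define
$$\varphi^\pm_\omega(u)=\varphi_\omega(u)\pm72\|u-w\|^2 .$$

**Step 1: Quiet pairs are compatible.** We claim that for any two quiet pairs $\omega=(w,\xi)$ and $\omega'=(w',\xi')$,
$$\varphi^-_{\omega'}\le\varphi^+_\omega+\zeta\quad\text{on }\mathbb R^d.\tag{A.4}$$
Let $J=\{j:\xi_j\ne\xi'_j\}$, and let $\Pi$ project onto $E_J$. Then $\Pi U_\xi=\Pi U_{\xi'}$. Consider
$$\Psi(u)=\Phi(U_\xi u)+\Phi(U_{\xi'}u)-\Phi(\Pi U_{\xi'}u).$$
This function is $108$-smooth and symmetric in $\xi$ and $\xi'$.

Write $U_{\xi'}w=x+e$ with $x\in E_J$ and $e\perp E_J$. Since $\omega$ is quiet and $A$ allows $\xi'$, we have $\|e\|^2\le|\mathcal I|\tau^2=\zeta/72$.

By Lemma 5.1(2), $\nabla\Phi(x)\in E_J$. The value and gradient of $\Psi-\Phi\circ U_\xi$ at $w$ are therefore bounded by
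$$|\Phi(x+e)-\Phi(x)|\le18\|e\|^2,\qquad\big\|U_{\xi'}^\top\big(\nabla\Phi(x+e)-\nabla\Phi(x)\big)\big\|\le36\|e\| .$$
A Taylor expansion of $\Psi$ at $w$ now gives
$$|\Psi(u)-\varphi_\omega(u)|\le18\|e\|^2+36\|e\|\,\|u-w\|+54\|u-w\|^2\le\tfrac\zeta2+72\|u-w\|^2 .$$
The same bound holds for $\omega'$ by symmetry. Hence $\varphi^-_{\omega'}-\zeta/2\le\Psi\le\varphi^+_\omega+\zeta/2$, which proves (A.4).

**Step 2: A smooth function between the parabolas.** Quiet pairs exist, because $(0,\xi)$ is quiet whenever $A$ allows $\xi$. Let $*$ denote convex conjugation, and define
$$f=\inf_\omega\big(\varphi^+_\omega+72\|\cdot\|^2\big),\qquad g_A=f^{**}-72\|\cdot\|^2 .$$
Each function $\varphi^-_\omega+72\|\cdot\|^2-\zeta$ is affine, and it lies below $f$ by (A.4). It therefore lies below $f^{**}$. Since also $f^{**}\le f$,
$$\varphi^-_\omega-\zeta\le g_A\le\varphi^+_\omega\quad\text{for every quiet }\omega.\tag{A.5}$$

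Each function in the infimum is $144\|\cdot\|^2$ plus an affine term. Thus $f^*$ is a supremum of $\frac1{288}$-strongly convex functions. It is proper because $f$ has an affine minorant. It follows that $f^{**}$ is convex and $288$-smooth, so $g_A$ is $144$-smooth.

Evaluating (A.5) at $w$ gives the approximation claim. For $\omega=(0,\xi)$ we have $\varphi_\omega=0$, so
$$-72\|u\|^2-\zeta\le g_A(u)\le72\|u\|^2 .$$
Finally, for a unit vector $u$, smoothness gives $\langle\nabla g_A(0),u\rangle\le g_A(u)-g_A(0)+72\le145$. ∎

### A.5 Proof of Lemma 5.3

By Lemma 5.2, the loss is $144$-smooth. Its gradient on $W$ has norm at most $146+144\rho\le600\sqrt m$.

**Step 1: The population risk is close to the circuit.** Let
$$F_\xi(w)=\Phi(U_\xi w)-\langle\mu,U_\xi w\rangle .$$
Fix $w\in W$, and suppose that $s$ codewords satisfy $|\langle c_{i,a},w\rangle|>\tau$. A suitably signed sum of them has inner product at least $s\tau$ with $w$, and squared norm at most $s+s^2\delta$. Thus $s^2\tau^2\le\rho^2(s+s^2\delta)$, which gives $s\le1/\delta$.

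Each string $a\ne\xi|_{\sigma(i)}$ is allowed by a fresh mask with probability at most $q$. So $(w,\xi)$ is quiet with probability at least $1-q/\delta$. For every mask, $|g_A(w)-\Phi(U_\xi w)|\le91\rho^2$. Therefore
$$\sup_W|R_{\mathcal D_\xi}-F_\xi|\le\zeta+91\rho^2q/\delta=2\zeta.\tag{A.6}$$
In particular, the initial gap is at most $\sqrt3\,m+\rho+4\zeta\le5m$.

**Step 2: Transfer of stationarity.** Suppose $G(u)\le1/20$. With $l=144$, let $\bar w=w_{F_\xi}(u)$ and $r=288(u-\bar w)$. By (A.6) and Lemma 4.1(2),
$$\|r\|\le\tfrac1{20}+288\sqrt{4\zeta/144}\le\tfrac1{10}.$$
Let $x=U_\xi\bar w$. The optimality condition on the ball is
$$r=U_\xi^\top(\nabla\Phi(x)-\mu)+\lambda\bar w,\tag{A.7}$$
where $\lambda\ge0$, and $\lambda=0$ unless $\|\bar w\|=\rho$.

Applying $U_\xi$ to (A.7) and using (A.3) gives $(36+\lambda)x=36v(x)+\mu+U_\xi r$. Hence $\|x\|\le2\sqrt m$.

If $\lambda>0$, the component $\bar w_\perp$ of $\bar w$ in $\ker U_\xi$ has squared norm at least $9m-4m\ge\|x\|^2$. Projecting (A.7) onto $\ker U_\xi$ gives $\lambda\|\bar w_\perp\|\le\|r\|$. So $\lambda\|x\|\le\|r\|$ in all cases, and
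$$\|\nabla\Phi(x)-\mu\|\le2\|r\|\le1/4 .$$
Lemma 5.1(3) now gives $\|(U_\xi u)_{\mathcal I^*}\|\ge4/5-\|r\|/288>3/4$. ∎

### A.6 Proof of Theorem 5.4

Draw $\xi$ uniformly from $[N]^k$. We first analyze the attack as if it never aborted.

**Step 1: False symbols are available.** Each symbol other than $\xi_j$ belongs to $Q_j$ independently with probability $q^n$. Hence
$$\Pr[\exists j:|Q_j|=1]\le ke^{-(N-1)q^n}\le0.1 .$$

**Step 2: The posterior of $\xi$.** Every string in $\prod_jQ_j$ gives the observed masks the same likelihood, and every other string gives them likelihood zero. Given the masks, $\xi$ is therefore uniform on $\prod_jQ_j$.

The attacker's transition probabilities are symmetric and independent across positions. So, given the masks and $\tilde\xi$, the symbols $\xi_j$ are independent, with
$$\Pr[\xi_j=a]=(1-\theta)\mathbf 1[a=\tilde\xi_j]+\theta/|Q_j|,\qquad a\in Q_j .$$

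Condition on the masks, on $\tilde\xi$ and on the learner's randomness. This fixes $\hat u$. Suppose that all $|Q_j|\ge2$. For $i\in\mathcal I^*$, the law $(\pi_a)$ of $\xi|_{\sigma(i)}$ satisfies
$$\max_a\pi_a\le(1-\theta/2)^{2^m}\le\exp(-2^{m/2-1}).$$

**Step 3: The output misses the true directions.** The operator $\sum_a\pi_ac_{i,a}c_{i,a}^\top$ has the same norm as the Gram matrix with entries $\sqrt{\pi_a\pi_{a'}}\langle c_{i,a},c_{i,a'}\rangle$. The diagonal part of that matrix has norm $\max_a\pi_a$. The off-diagonal part has Frobenius norm at most $\delta$.

Different coordinates $i$ use orthogonal subspaces, and $\|\hat u\|\le\rho$. Since $m\ge8$, the conditional expectation satisfies
$$\mathbb E\|(U_\xi\hat u)_{\mathcal I^*}\|^2\le9m\exp(-2^{m/2-1})+\rho^2\delta\le0.03 .$$
By Markov's inequality and Lemma 5.3, the conditional probability of $G(\hat u)\le1/20$ is at most $0.1$.

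**Step 4: The budget.** Changing one symbol adds at most $4/k$ to $\|\tilde y-y\|^2$. So $\mathbb E\|\tilde y-y\|^2\le4\theta$, and the actual attack aborts with probability at most $0.1$. It moves every example by at most
$$\rho\sqrt{40\theta}\le19\sqrt m\,2^{-m/4}.$$
A union bound over the three bad events gives $\Pr[G(\hat u)>1/20]\ge0.7$. This holds on average over $\xi$, and hence for some fixed $\xi$.

**Step 5: Rescaling.** Given the target parameters, set
$$m=\lceil4\log_2(\Delta/\epsilon)\rceil\ge8,\qquad\alpha=\frac{\Delta}{2500m},\qquad\nu=12\sqrt{\alpha/l}.$$
Use the loss $\alpha h(w/\nu;z/\alpha)$ on $\nu W\times\alpha\mathcal Z$. It is $1$-Lipschitz in $z$, and the other parameters are as follows.

- The smoothness constant is $144\alpha/\nu^2=l$.
- The Lipschitz constant is $600\sqrt m\,\alpha/\nu=\sqrt{l\Delta}\le L$.
- The initial gap is at most $5m\alpha\le\Delta$.
- The radius is $\nu\rho\le\sqrt{\Delta/l}$.
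- Each example moves by at most $19\alpha\sqrt m\,2^{-m/4}\le\epsilon$.

The stationarity gap is multiplied by $\alpha/\nu$, so the threshold $1/20$ becomes $\sqrt{l\Delta/m}/12000$.

Finally, $|\mathcal I|\le(m+1)k^{3^m}3^{2^m}$ and $\log N=\mathcal O(n\log(k/q))$. Hence $|\mathcal I|d_0\le n\exp((\Delta/\epsilon)^{\mathcal O(1)})$. ∎

### A.7 Proof of Proposition 6.1 and Corollary 6.2

**Item 1.** The poisoned examples are i.i.d. from a law $\tilde{\mathcal D}$ with $\sup_W|R_{\tilde{\mathcal D}}-R_{\mathcal D}|\le\epsilon$. The iterate $u^t$ is now independent of $\tilde B_t$. Items 2 and 3 of Lemma 4.1 give
$$\mathbb E\|u^{t+1}-w(u^t;\mathcal D)\|^2=\mathcal O(\epsilon+T/n).$$
Summing (A.2) along the actual trajectory gives $\mathbb E\,G(\hat u)^2=\mathcal O(1/T+\epsilon+T/n)$.

**Item 2.** Let $\eta=\sup_{w\in W}|(R_S-R_{\mathcal D})(w)-(R_S-R_{\mathcal D})(u^0)|$. By Hoeffding's inequality, this process has sub-Gaussian increments at scale $\|w-w'\|/\sqrt n$. Dudley's entropy bound on the unit ball gives $\mathbb E\eta=\mathcal O(\sqrt{d/n})$. Since $w(\hat u;\tilde S)=\hat u$, Lemma 4.1(2) gives $G(\hat u)\le\sqrt{8(\epsilon+\eta)}$.

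**Corollary 6.2.** Since $G$ is $2$-Lipschitz, the learner's expected gap under the attack is at most $\gamma+2\kappa\sqrt\epsilon$. Put $c_1=0.7c$. By Theorem 5.4,
$$\gamma+2\kappa\sqrt\epsilon\ge c_1/\sqrt{\log(1/\epsilon)} .$$
Choosing $\epsilon=\exp(-c_1^2/(4\gamma^2))$ yields $\kappa\ge\frac\gamma2\exp(c_1^2/(8\gamma^2))$.

For the upper bound, run Algorithm 1 with an exact solver, $T=\Theta(\gamma^{-2})$ and $n=\Theta(\gamma^{-4})$. The clean-trajectory estimate in Appendix A.2 gives expected gap at most $\gamma$. Lemma 4.2 gives $\kappa\le3\cdot2^T\sqrt T$. ∎
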